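# CONTROLLABILITY OF REDUCED SYSTEMS WITH ARBITRARY SYMMETRY GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find a necessary and sufficient condition for the controllability of a conservative system reduced by a free proper Hamiltonian action of an arbitrary Lie group, assuming that the reduced energy has compact sublevel sets and that zero is interior to the convex hull of the control values. The drift need not be recurrent. We also determine the Lie algebras for which, together with all their quotients, the rank condition and a proper first integral always suffice. Examples show the role of the hypotheses.

## 1. Introduction

Consider a forced conservative system on a connected symplectic manifold $(M,\omega)$,

$$\dot y=X_H(y)+\sum_{i=1}^m u_i\,g_i(y),\qquad u\in B\subset\mathbb R^m. \tag{1.1}$$

Throughout, $B$ is bounded and its convex hull contains $0$ in its interior. Some such assumption is needed already in the classical criteria (see [21]); $B$ may be arbitrarily small. Let a Lie group $G$ act freely, properly and symplectically on $M$, preserving $H$ and the $g_i$. Then (1.1) descends to the system

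$$\dot x=X_{\widetilde H}(x)+\sum_{i=1}^m u_i\,\widetilde g_i(x) \tag{1.2}$$

on the Poisson manifold $M/G$. We call the action *Hamiltonian* if it has an equivariant momentum map $J:M\to\mathfrak g^*$.

For Hamiltonian actions, Birtea, Puta and Ratiu [2, Theorem 3.9] proved that the Lie algebra rank condition (LARC) makes (1.2) controllable if $J$ is proper, or if $G$ is compact and the drift has a proper first integral. The first hypothesis also forces $G$ to be compact (Remark 3.8). Our purpose is to treat all Lie groups.

To do so we use a closed invariant set $Z_0\subset\mathfrak g^*$ outside of which there is a locally finite invariant measure of full support. One can take $Z_0$ empty if $G$ is unimodular or if the closed coadjoint orbits are dense. For every connected $G$ one can take it to be the zero set of a nonzero polynomial. Put $Z=J^{-1}(Z_0)/G$. The main result, Theorem 3.7, says that *if $\widetilde H$ has compact sublevel sets, then (1.2) is controllable if and only if*

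(i) *it is accessible, and*

(ii) *each compact minimal set of the drift in $Z$ contains a point whose drift trajectory enters the interior of the closure of its reachable set.*

Condition (i) follows from (LARC). Condition (ii) follows from a bracket test at one point of each of these minimal sets. When $Z_0$ is empty, (ii) disappears and any proper first integral can replace the energy.

Two further results are derived from this. If $G$ is connected and of type R, for example nilpotent or $SE(n)$, and $\widetilde H$ has compact sublevel sets, then the *unreduced* system is controllable as soon as it is accessible (Theorem 3.9). Also, (LARC) and a proper first integral suffice for a Lie algebra and all its quotients exactly when the radical acts with purely imaginary eigenvalues (Theorem 4.2). For a single Lie algebra we settle this last question for two families of semidirect products (Theorem 4.3), but not in general.

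The proofs in [2], in its journal version [3], and in the work of Manikonda and Krishnaprasad [17] on $T^*G$ show, one symplectic leaf at a time, that the drift is weakly positively Poisson stable (WPPS), that is, has no wandering points. They then apply the criterion of Lobry [16], Bonnard [4], and Lian, Wang and Fu [15]. Hairer [10] gave a probabilistic treatment of conservative systems. Kryzhevich and Stepanov [13] showed that, for a nonwandering drift on a compact manifold, the rank condition is needed only on the closure of the set of minimal points. The link between unimodularity and invariant volumes is due to Kozlov [12], Weinstein [22] and Marrero [18], and the unimodular case of our theorem is a short step from these works. The main novelty is the general case, in which open sets of bounded trajectories may wander (Example 1).

We borrow the idea of measuring the flux across the boundary of a reachable set from Burago, Ivanov and Novikov [6]. Condition (ii) adapts the inner pairs of Colonius and Kliemann [7]. What replaces recurrence is the identity $X_HF=-X_FH$.

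## 2. Symplectic reduction and invariant measures

This section constructs the measures used in the proofs. Manifolds and Lie groups are second countable, $X_hf=\{f,h\}$, and $\pi:M\to M/G$ is the projection.

**Definition 2.1.** *A closed union $Z$ of symplectic leaves of a Poisson manifold $P$ is* exceptional *if $P\setminus Z$ carries a Radon measure $\nu$ of full support such that*

$$\int X_f\varphi\,d\nu=0\qquad\text{for all } f\in C^\infty(P),\ \varphi\in C_c^\infty(P\setminus Z). \tag{2.1}$$

*A closed $Ad^*$-invariant set $Z_0\subset\mathfrak g^*$ is* $G$-exceptional *if its complement carries an $Ad^*$-invariant Radon measure of full support. The group $G$ is* balanced *if the empty set is $G$-exceptional.*

The whole space always qualifies; smaller sets give stronger results. If $\Phi_t$ is a complete Hamiltonian flow, then (2.1) applied to $\varphi\circ\Phi_t$ shows that $\Phi_t$ preserves $\nu$.

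**Proposition 2.2.** *(i) If $G$ is unimodular, the empty set is exceptional in $M/G$. Moreover, $\nu$ can be chosen so that $\int\widetilde Y\varphi\,d\nu=0$ for all $\varphi\in C_c^\infty(M/G)$ whenever $\widetilde Y$ is the projection of a $G$-invariant field preserving the Liouville volume.*

*(ii) If the action is Hamiltonian and $Z_0$ is $G$-exceptional, then $Z=J^{-1}(Z_0)/G$ is exceptional in $M/G$.*

*Proof.* We start with (ii). The set $Z$ is closed, and it is a union of leaves by Noether's theorem. Since the action is free, $J$ is a submersion. Dividing the Liouville density by the Lebesgue density of $\mathfrak g^*$ gives a smooth positive measure $\sigma_\mu$ on each fibre $J^{-1}(\mu)$. If $\nu_0$ is the invariant measure on $\mathfrak g^*\setminus Z_0$, then

$$\widehat\nu=\int\sigma_\mu\,d\nu_0(\mu)$$

is a Radon measure of full support on $M\setminus J^{-1}(Z_0)$. For $f\in C^\infty(M/G)$, the field $Y=X_{f\circ\pi}$ preserves $J$ and the Liouville volume. Hence it preserves each $\sigma_\mu$, and also $\widehat\nu$.

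Put $\Delta(a)=|\det Ad_a|$. The coadjoint action of $a\in G$ multiplies Lebesgue measure by $\Delta(a)^{-1}$. Thus $\sigma_{a\cdot\mu}(aE)=\Delta(a)\sigma_\mu(E)$, and so $\widehat\nu(aE)=\Delta(a)\widehat\nu(E)$. A right Haar measure $\rho$ on $G$ obeys the same rule. By uniqueness of Haar measure, $\widehat\nu=\rho\otimes\nu$ in each local trivialization of $\pi$. Changes of trivialization are right translations in the fibres, so $\nu$ is a well defined Radon measure of full support on $(M/G)\setminus Z$. It satisfies

$$\int\varphi\,d\widehat\nu=\int\varphi^\natural\,d\nu,\qquad \varphi^\natural(\pi(y))=\int_G\varphi(ay)\,d\rho(a).$$

Every test function on $(M/G)\setminus Z$ has the form $\varphi^\natural$ for a test function $\varphi$, and $(Y\varphi)^\natural=\widetilde Y\varphi^\natural$ for $G$-invariant $Y$. This proves (2.1).

For (i) we have $\Delta=1$, and the second paragraph applies with $\widehat\nu$ equal to the Liouville measure. □

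The semi-invariant used in part (ii) of the next proposition goes back to Dixmier, Duflo and Vergne [9].

**Proposition 2.3.** *(i) If $G$ is unimodular, or if the union of its closed coadjoint orbits is dense, then $G$ is balanced.*

*(ii) If $G$ is connected, the zero set of some nonzero polynomial on $\mathfrak g^*$ is $G$-exceptional.*

*Proof.* (i) In the first case take Lebesgue measure. In the second, choose a sequence of closed orbits with dense union. Closed orbits are embedded, so their Liouville measures $\lambda_j$ are invariant Radon measures on $\mathfrak g^*$. Take $\sum\varepsilon_j\lambda_j$, where $\varepsilon_j>0$ and $\varepsilon_j\lambda_j(\{|\mu|\le j\})\le2^{-j}$.

(ii) Let $\Gamma$ be the Zariski closure of $Ad^*G$, and regard its real Lie algebra $\mathfrak h$ as an algebra of linear vector fields on $\mathfrak g^*$. We use two classical facts. First, $[\mathfrak h,\mathfrak h]\subset ad^*\mathfrak g$ (Chevalley; see [5, §7]). Second, if $k$ is the generic codimension of the $\Gamma$-orbits, there are $k$ algebraically independent invariant rational functions $F_1,\dots,F_k$ (Rosenlicht [19]). Passing to real and imaginary parts, we may take them real.

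Let $2r$ be the maximal rank of the Lie–Poisson tensor $\Pi$, and let $l=\dim\mathfrak g-2r-k$. Choose $Y_1,\dots,Y_l\in\mathfrak h$ with

$$\Lambda=\Pi^r\wedge Y_1\wedge\dots\wedge Y_l\not\equiv0.$$

The bracket of a coadjoint field with $Y_j$ is a coadjoint field, and so its exterior product with $\Pi^r$ vanishes. Therefore $\Lambda$ is $G$-invariant.

Let $d\mu$ be a constant volume form. At a generic point, the $k$-forms $\iota_\Lambda d\mu$ and $dF_1\wedge\dots\wedge dF_k$ are nonzero and have the same kernel, the tangent space to the $\Gamma$-orbit. Hence

$$\iota_\Lambda d\mu=\frac pq\,dF_1\wedge\dots\wedge dF_k$$

with $p,q$ nonzero coprime polynomials. It follows that $(q/p)\,d\mu$ is invariant. By coprimality, each element of $G$ multiplies $p$ by a constant. So $Z_0=p^{-1}(0)$ is invariant, and $|q/p|\,d\mu$ is the required measure on its complement. □

Because $J$ is a submersion, the set $J^{-1}(Z_0)/G$ obtained from (ii) has measure zero.

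## 3. Controllability without Poisson stability

On a connected manifold $P$ consider the system

$$\dot x=X(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad u\in B, \tag{3.1}$$

where all fields are smooth and $X$ is complete, with flow $\Phi_t$. We use piecewise constant controls; the statements and proofs apply equally to measurable ones. Let $\mathcal A^+(x)$ be the set of points reachable from $x$, and $\mathcal A^-(x)$ the set of points from which $x$ is reachable. A *minimal set* is a nonempty compact $\Phi$-invariant set containing no smaller one. Every nonempty compact invariant set contains a minimal set.

**Definition 3.1.** *The system (3.1) is* controllable *if $\mathcal A^+(x)=P$ for all $x$. It is* accessible *if $\mathcal A^+(x)$ and $\mathcal A^-(x)$ have nonempty interior for all $x$.*

The system satisfies (LARC) at $x$ if the Lie algebra generated by $X,g_1,\dots,g_m$ spans $T_xP$. By Krener's theorem [1, Chapter 8], both $\mathcal A^\pm(x)$ then have nonempty interior.

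For a closed set $W$, let $C(W)$ be the set of smooth vector fields whose local flows map $W$ into itself for positive times. By the Trotter product formula, $C(W)$ is a convex cone.

**Definition 3.2.** *A* trap *is a set $W\ne\emptyset,P$ which is the closure of its interior and satisfies $X+\sum u_ig_i\in C(W)$ for all $u\in B$.*

For a trap, our assumption on $B$ gives $X\in C(W)$ and $X\pm\varepsilon g_i\in C(W)$ for small $\varepsilon$. In particular, $W$ and $\operatorname{int}W$ are forward invariant under $\Phi_t$.

**Lemma 3.3.** *Suppose that (3.1) is accessible.*

*(i) If there is no trap, the system is controllable.*

*(ii) If $W$ is a trap, then $\Phi_{-t}(W)\setminus W$ has nonempty interior for some $t>0$.*

*Proof.* (i) The closure of $\operatorname{int}\mathcal A^+(x)$ is nonempty and forward invariant under the system. Since it is not a trap, it equals $P$. So $\mathcal A^+(x)$ meets $\operatorname{int}\mathcal A^-(x')$ for every $x'$.

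(ii) Otherwise $\Phi_{-t}(\operatorname{int}W)\subset W$ for all $t>0$. Taking closures gives $-X\in C(W)$, and then $\pm g_i\in C(W)$. The flows of the system therefore preserve $W$ in both time directions, and so they preserve $\partial W$. This set is nonempty because $P$ is connected, and it has empty interior. Since $\mathcal A^+(x)\subset\partial W$ for $x\in\partial W$, accessibility is contradicted. □

**Definition 3.4.** *A point $z$ is* inner *if $\Phi_t(z)\in\operatorname{int}\overline{\mathcal A^+(z)}$ for some $t\ge0$.*

**Lemma 3.5.** *The point $z$ is inner if*

$$\operatorname{span}\big\{X(z),\ (\operatorname{ad}_X^kg_i)(z),\ (\operatorname{ad}_X^k[g_i,g_j])(z)\ :\ k\ge0,\ 1\le i,j\le m\big\}=T_zP. \tag{3.2}$$

*Proof.* Put $g_0=X$ and $R=\overline{\mathcal A^+(z)}$. The cone $C(R)$ contains $X+\sum_{i=0}^mv_ig_i$ for all small $v\in\mathbb R^{m+1}$. By approximation, $R$ contains the end points of the trajectories of this auxiliary system that start at $z$ and have small controls $v\in L^\infty([0,1],\mathbb R^{m+1})$.

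If $z$ is not inner, the end-point map is thus not open at $v=0$. Goh's necessary condition [1, Chapter 20] states that in this case some nonzero covector at $z$ annihilates $(\Phi_t^*g_i)(z)$ and $(\Phi_t^*[g_i,g_j])(z)$ for all $0\le i,j\le m$ and $t\in[0,1]$. Repeated differentiation at $t=0$ contradicts (3.2). □

We first prove the criterion on an arbitrary Poisson manifold.

**Theorem 3.6.** *Let $P$ be a connected Poisson manifold, $Z\subset P$ an exceptional set, and $X=X_H$ a complete Hamiltonian vector field.*

*(a) Suppose that every trajectory of $X_H$ has nonempty $\alpha$- and $\omega$-limit sets. Then (3.1) is controllable if and only if it is accessible and $Z\subset\operatorname{int}\overline{\mathcal A^+(z)}$ for every $z\in Z$.*

*(b) Suppose that $H$ has compact sublevel sets. Then (3.1) is controllable if and only if it is accessible and every minimal set contained in $Z$ has an inner point.*

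*Proof.* The conditions are clearly necessary. For sufficiency, by Lemma 3.3 we must exclude traps. Suppose that $W$ is a trap, and fix $t>0$ such that

$$D=\Phi_{-t}(W)\setminus W$$

has nonempty interior. Every drift trajectory through $D$ meets $\partial W$. As $Z$ is invariant,

$$Z\cap\partial W=\emptyset\quad\Longrightarrow\quad Z\cap D=\emptyset. \tag{3.3}$$

(a) We use Hopf's classical argument on wandering sets. By hypothesis, either $Z\cap W=\emptyset$ or $Z\subset\operatorname{int}W$. So (3.3) applies and $\nu(D)>0$. The sets $\Phi_{kt}(D)$, $k\in\mathbb Z$, are pairwise disjoint. For compact $K\subset P\setminus Z$ this gives

$$\int_D\sum_{k\in\mathbb Z}1_K(\Phi_{kt}(x))\,d\nu(x)=\sum_{k\in\mathbb Z}\nu\big(K\cap\Phi_{kt}(D)\big)\le\nu(K)<\infty.$$

Exhausting $P\setminus Z$ by compact sets, we find $x\in D$ such that each compact $K\subset P\setminus Z$ contains $\Phi_{kt}(x)$ for only finitely many $k$. Applying this to the compact sets $\bigcup_{0\le s\le t}\Phi_{-s}(K)$ shows that both limit sets of $x$ lie in $Z$.

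The $\omega$-limit set is nonempty and lies in $W$, so $Z\subset\operatorname{int}W$. The $\alpha$-limit set is nonempty, so the backward trajectory of $x$ meets $W$. Hence $x\in W$, contrary to $x\in D$.

(b) *Step 1: $Z$ does not meet $\partial W$.* Suppose that $z_0\in Z\cap\partial W$, and consider the compact invariant set

$$Y=Z\cap\{H\le H(z_0)\}.$$

No half-trajectory of $X_H$ is contained in $Y\cap\partial W$. Indeed, its limit set would contain a minimal set lying in $Z\cap\partial W$, and hence an inner point $z$. Since $\overline{\mathcal A^+(z)}\subset W$, the trajectory of $z$ would enter $\operatorname{int}W$, which is impossible.

Consequently the increasing open sets $\Phi_{-s}(\operatorname{int}W)$, $s>0$, cover the compact set $Y\cap W$. So $\Phi_T(Y\cap W)\subset\operatorname{int}W$ for some $T>0$. Choose $f\in C_c^\infty(\operatorname{int}W)$ with $0\le f\le1$ and $f=1$ on $\Phi_T(Y\cap W)$. Averaging as in the construction of Lyapunov functions [8], put

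$$F=\int_0^{3T}f\circ\Phi_s\,ds,\qquad\text{so that}\qquad X_HF=f\circ\Phi_{3T}-f.$$

Let $z\in Y$. If $z\in W$, then $f(\Phi_s(z))=1$ for $s\ge T$, and $F(z)\ge2T$. If $\Phi_{2T}(z)\notin W$, then $f(\Phi_s(z))=0$ for $s\le2T$, and $F(z)\le T$. Thus each point $z$ of the compact set

$$\Sigma=Y\cap\{F=3T/2\}$$

satisfies $z\notin W$ and $\Phi_{2T}(z)\in W$. It follows that $X_HF=1$ on $\Sigma$.

The set $\Sigma$ is not empty. In fact $F(z_0)\ge2T$, while the backward trajectory of $z_0$ avoids $\operatorname{int}W$ and does not stay in $\partial W$. It therefore leaves $W$ for good, and $F$ eventually vanishes along it.

Let $z_1$ minimize $H$ on $\Sigma$, and follow the integral curve of $X_F$ from $z_1$. It remains in $Z$, which is a union of leaves, and $F$ is constant along it. Moreover,

$$(X_FH)(z_1)=-(X_HF)(z_1)=-1.$$

For small positive times the curve thus lies in $\Sigma$ and has energy below $H(z_1)$. This contradiction completes Step 1.

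*Step 2: the flux into $W$ vanishes.* Choose $\psi\in C_c^\infty(\mathbb R)$, $\psi\ge0$, such that $\psi(H)$ is positive somewhere in $\operatorname{int}D$. Put $\Psi(s)=-\int_s^\infty\psi$. Both $\psi(H)$ and $\Psi(H)$ have compact support.

By Step 1 there is $h\in C^\infty(P)$ that equals $1_W$ near $Z$; in particular $dh=0$ near $Z$. Take $\eta\in C_c^\infty(P\setminus Z)$ equal to $1$ near the compact set $\operatorname{supp}dh\cap\operatorname{supp}\Psi(H)$. Then

$$\psi(H)\,X_Hh=\{h,\Psi(H)\}=-X_h\big(\eta\,\Psi(H)\big),$$

and this function has integral zero by (2.1). Since the flow preserves $H$ and $\nu$, integration in time yields

$$\int(h\circ\Phi_t-h)\,\psi(H)\,d\nu=0.$$

The same identity holds with $1_W-h$ in place of $h$, because $(1_W-h)\psi(H)$ is bounded and has compact support in $P\setminus Z$. Adding the two identities and using $1_W\circ\Phi_t-1_W=1_D$, we get

$$\int_D\psi(H)\,d\nu=0.$$

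But $D\subset P\setminus Z$ by (3.3), and $\nu$ has full support there. The integral is therefore positive, a contradiction. □

We now return to the systems (1.1) and (1.2).

**Theorem 3.7.** *Let a Lie group $G$ act freely, properly and symplectically on the connected manifold $M$.*

*(a) Suppose that $G$ is unimodular, or that $G$ is balanced and the action is Hamiltonian. If $X_{\widetilde H}$ has a continuous proper first integral, then (1.2) is controllable if and only if it is accessible.*

*(b) Let $G$ be arbitrary and the action Hamiltonian. Let $Z=J^{-1}(Z_0)/G$, where $Z_0$ is $G$-exceptional. If $\widetilde H$ has compact sublevel sets, then (1.2) is controllable if and only if it is accessible and every minimal set in $Z$ has an inner point. The last condition holds if (3.2) is satisfied at one point of each minimal set in $Z$.*

*In both cases, accessibility holds if (LARC) is satisfied at one point of each minimal set.*

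*Proof.* In both cases the drift trajectories are relatively compact, so the drift is complete and all limit sets are nonempty. Parts (a) and (b) follow from Proposition 2.2, Theorem 3.6 and Lemma 3.5.

For the last assertion, note that $\overline{\mathcal A^+(x)}$ contains the forward drift trajectory of $x$, and hence a minimal set. So $\mathcal A^+(x)$ meets the open set on which (LARC) holds, and Krener's theorem applies. The argument for $\mathcal A^-(x)$ is the same. □

**Remark 3.8.** Both parts of [2, Theorem 3.9] are contained in the case of (a) in which $G$ is compact. Indeed, a proper $J$ is both open and closed, hence onto. Then $G$ acts properly on the nonempty compact set $J^{-1}(0)$, so $G$ is compact. For an invariant norm, $|J|^2$ descends to a proper first integral.

For compact groups, the passage back to (1.1) is provided by San Martin and Crouch [20]. Recall that $G$ is *of type R* if every $\operatorname{ad}\xi$ has purely imaginary spectrum. Compact groups, nilpotent groups and $SE(n)$ are examples.

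We need a theorem of Lawson [14] (see also [11, §V.5]). Let $G$ be connected and compact modulo its radical, and let $S\ne G$ be a subsemigroup with nonempty interior. Then either some homomorphism of $G$ onto $\mathbb R$ is nonnegative on $S$, or some homomorphism of $G$ onto the $ax+b$ group maps $S$ into $\{b\ge0\}$. A connected group of type R is compact modulo its radical and has no $ax+b$ quotient, so the first alternative holds for it.

**Theorem 3.9.** *Let a connected group $G$ of type R act freely, properly and symplectically on the connected manifold $M$, and let $\widetilde H$ have compact sublevel sets. Then the unreduced system (1.1) is controllable if and only if it is accessible.*

*Proof.* Suppose that (1.1) is accessible. Then so is (1.2), which is controllable by Theorem 3.7(a) because $G$ is unimodular. Trajectories of (1.2) lift to $M$ on their whole interval of definition. Hence, for each $y\in M$, both open sets $\operatorname{int}\mathcal A^\pm(y)$ meet every fibre of $\pi$.

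Fix $y_0\in M$. The semigroup $S=\{a\in G: ay_0\in\mathcal A^+(y_0)\}$ has nonempty interior. If $S=G$, any two points of $M$ can be joined through the fibre of $y_0$, and we are done. Otherwise there is a surjective homomorphism $\theta:G\to\mathbb R$ that is nonnegative on $S$. Let $W$ be the closure of

$$\bigcup_{\theta(a)\ge0}a\cdot\operatorname{int}\mathcal A^+(y_0).$$

If $\theta(b)<0$, this union misses $\mathcal A^-(by_0)$, since a common point would give $a^{-1}b\in S$ with $\theta(a^{-1}b)<0$. So $W$ is a trap, and both $\operatorname{int}W$ and $M\setminus W$ meet every fibre.

A partition of unity on $M/G$ gives $F\in C^\infty(M)$ with $F(ay)=F(y)+\theta(a)$. As $W$ is closed and stable under $\{\theta\ge0\}$, we have $W=\{F\ge w\circ\pi\}$ for a lower semicontinuous function $w$ on $M/G$. Local sections of $\pi$ with values in $\operatorname{int}W$ and in $M\setminus W$ show that $w$ is locally bounded.

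The function $X_HF$ is invariant; write it as $\kappa\circ\pi$. Let $\widetilde\Phi$ be the reduced flow, take $t$ from Lemma 3.3(ii), and put

$$\delta=w-w\circ\widetilde\Phi_t+\int_0^t\kappa\circ\widetilde\Phi_s\,ds.$$

Forward invariance of $W$ gives $\delta\ge0$. Also $\delta>0$ on $\pi(\Phi_{-t}(W)\setminus W)$, a set with nonempty interior. On the other hand, $X_F$ is $G$-invariant and preserves the Liouville volume. For any $\psi\in C_c^\infty(\mathbb R)$ and $\Psi(s)=-\int_s^\infty\psi$, Proposition 2.2(i) therefore gives

$$\int\psi(\widetilde H)\,\delta\,d\nu=t\int\psi(\widetilde H)\,\kappa\,d\nu=-t\int\widetilde{X_F}\big(\Psi(\widetilde H)\big)\,d\nu=0.$$

This is impossible, since $\nu$ has full support. □

## 4. Groups for which the rank condition suffices

In this section $G$ is the simply connected group with Lie algebra $\mathfrak g$. We say that $\mathfrak g$ has *property (C)* if, for every free proper Hamiltonian action of $G$ on a connected manifold, every system (1.2) that satisfies (LARC) everywhere and whose drift has a continuous proper first integral is controllable. By Theorem 3.7(a), (C) holds when $G$ is balanced.

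Call $\xi\in\mathfrak g$ *contracting* if $e^{t\operatorname{ad}\xi}$ is bounded for $t\ge0$ and unbounded for $t\le0$.

**Proposition 4.1.** *If $\mathfrak g$ has a contracting element, then (C) fails, already for a kinetic energy on $T^*G$ with $\dim\mathfrak g-1$ body-fixed forces.*

*Proof.* Let $\xi$ be contracting. The Jordan form provides an inner product for which $Q(v)=-\langle v,[\xi,v]\rangle$ is positive semidefinite. The form $Q$ is not zero, since $e^{t\operatorname{ad}\xi}$ is unbounded. As $Q(\xi)=0$, the vector $\xi$ is in its kernel. So $\xi^\perp$ has a basis $b_1,\dots,b_{n-1}$ with $Q(b_1)>0$.

Identify $T^*G/G=\mathfrak g^*$ with $\mathfrak g$, with bracket $\{f,h\}(\mu)=-\langle\mu,[\nabla f,\nabla h]\rangle$. Take $\widetilde H=\frac12|\mu|^2$ and the constant control fields $b_i$. The field $[b_1,[b_1,X_{\widetilde H}]]$ is constant and its inner product with $\xi$ is $2Q(b_1)$, so (LARC) holds. However, $\frac d{dt}\langle\mu,\xi\rangle=Q(\mu)\ge0$ along every controlled trajectory. □

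**Theorem 4.2.** *A real Lie algebra $\mathfrak g$ and all its quotients have property (C) if and only if $\operatorname{ad}\xi$ has purely imaginary spectrum for every $\xi$ in the radical of $\mathfrak g$.*

*Proof.* The spectral condition passes to quotients. By the Levi decomposition it implies unimodularity, and hence (C).

Conversely, suppose that it fails. Let $\mathfrak q$ be a quotient of least dimension for which it fails, $\mathfrak r$ its radical, and $\xi\in\mathfrak r$ an element such that $\operatorname{ad}\xi$ has a non-imaginary eigenvalue. Let $V$ be a minimal nonzero ideal of $\mathfrak q$. By the choice of $\mathfrak q$, the spectrum of $\operatorname{ad}\xi$ on $\mathfrak q/V$ is imaginary.

The ideal $[\mathfrak q,\mathfrak r]$ acts trivially on every irreducible finite-dimensional module, in particular on $V$. By Schur's lemma, the eigenvalues of $\operatorname{ad}\xi$ on $V$ have a common real part $c$. Necessarily $c\ne0$, and after changing the sign of $\xi$ we have $c<0$.

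Let $\mathfrak l\subset\mathfrak q$ be the spectral subspace of $\operatorname{ad}\xi$ belonging to the imaginary eigenvalues. It is a subalgebra containing $\xi$, and $\mathfrak q=\mathfrak l\oplus V$. The centralizer $\mathfrak c$ of $V$ in $\mathfrak l$ is an ideal of $\mathfrak q$. The spectral condition still fails for $\mathfrak q/\mathfrak c$, so $\mathfrak c=0$. Since $[\xi,\mathfrak l]\subset\mathfrak l\cap[\mathfrak q,\mathfrak r]\subset\mathfrak c$, the operator $\operatorname{ad}\xi$ vanishes on $\mathfrak l$. Thus $\xi$ is contracting, and Proposition 4.1 applies to $\mathfrak q$. □

**Theorem 4.3.** *Let $\mathfrak g=\mathfrak l\ltimes V$ with $V$ abelian. Suppose that either $\dim\mathfrak l=1$, or $\mathfrak l=\mathfrak k\oplus\mathfrak a$ with $\mathfrak k$ compact semisimple and $\mathfrak a$ abelian and acting semisimply on $V$. Then the following are equivalent: $\mathfrak g$ has property (C); $G$ is balanced; $\mathfrak g$ has no contracting element.*

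*Proof.* It remains only to show that $G$ is balanced when there is no contracting element.

Let $\mathfrak l=\mathbb R\xi$ and $A=\operatorname{ad}\xi|_V$. If $e^{tA}$ is bounded on $\mathbb R$, then $G$ is unimodular. Otherwise it is unbounded in both time directions, since neither $\xi$ nor $-\xi$ is contracting. By the Jordan form, $|e^{tA^*}v|\to\infty$ as $t\to\pm\infty$ for all $v\in V^*$ outside two proper subspaces. The corresponding coadjoint orbits $\mathfrak l^*\times\{e^{tA^*}v:t\in\mathbb R\}$ are closed, so Proposition 2.3(i) applies.

In the second case, decompose $V^*=\bigoplus E_j$ into irreducible $\mathfrak l$-modules. For a suitable Euclidean norm on $E_j$, each $\eta\in\mathfrak l$ acts as a scalar $\alpha_j(\eta)$ plus a skew operator, and $\alpha_j$ vanishes on $\mathfrak k$. An element $\eta\in\mathfrak a$ with all $\alpha_j(\eta)\ge0$, not all zero, would be contracting. By Stiemke's theorem of the alternative, there are thus $c_j>0$ with $\sum c_j\alpha_j=0$. Scale them so that $c_j\ge\dim E_j$. Then

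$$\prod_j|v_j|^{\,c_j-\dim E_j}\,d\ell\,dv$$

is a Radon measure of full support on $\mathfrak l^*\times V^*$. It is invariant under $\exp\mathfrak l$ by the choice of the $c_j$ and the unimodularity of $\mathfrak l$. It is invariant under $V$, which fixes $v$ and translates $\ell$. □

## 5. Examples

The first two examples lie outside the reach of recurrence on leaves. The third shows the limits of the hypotheses.

**Example 1.** Identify the hyperbolic plane with the $ax+b$ group $G$. The motion of a charged particle in a constant magnetic field $\beta$ reduces to $\mathfrak g^*=\mathbb R^2$, with $\{x,y\}=y$ and $\widetilde H=\frac12\big(x^2+(y-\beta)^2\big)$. With one force $g=\partial_y$ the equations are

$$\dot x=y(y-\beta),\qquad\dot y=-xy+u,\qquad|u|\le\varepsilon. \tag{5.1}$$

The line of equilibria $Z=\{y=0\}$ is exceptional, with $\nu=dx\,dy/|y|$. Every energy circle with $\widetilde H>\beta^2/2$ consists of two equilibria and two heteroclinic arcs. These arcs fill an open set of wandering points, so the drift is never (WPPS). We have

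$$[g,X_{\widetilde H}]=(2y-\beta)\partial_x-x\partial_y,\qquad[g,[g,X_{\widetilde H}]]=2\partial_x.$$

So (LARC) holds for all $\beta$, and (3.2) holds on $Z$ if $\beta\ne0$. For $\beta=0$ the coordinate $x$ cannot decrease. By Theorem 3.7(b), for every $\varepsilon>0$ the system (5.1) is controllable if and only if $\beta\ne0$.

**Example 2.** Let $G=\mathbb R\ltimes\mathbb C^2$ be the Mautner group with frequency matrix $\Omega=\operatorname{diag}(1,\sqrt2)$. Its generic coadjoint orbits are not locally closed. On $\mathfrak g^*=\mathbb R\times\mathbb C^2$ take $\widetilde H=\frac12s^2+U(z)$, where $U$ is any smooth function with compact sublevel sets. With $e=(1,1)$, consider

$$\dot s=-dU_z(i\Omega z)+u_1,\qquad\dot z=is\,\Omega z+u_2e.$$

The bracket $[\partial_s,X_{\widetilde H}]$ is the linear field $(0,i\Omega z)$. Its iterated brackets with $(0,e)$ are $\pm(0,(i\Omega)^ke)$, and these span $\mathbb C^2$ over $\mathbb R$. Thus (LARC) holds. Since $G$ is unimodular, the system is controllable by Theorem 3.7(a), although on a generic leaf the trajectories of high energy escape to infinity in the leaf topology.

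**Example 3.** Brackets of length three in the control fields cannot be added to (3.2). In (5.1) with $\beta=0$, introduce a second control field $g'=y^2\partial_x$, with $|u'|\le1$. Then $g$ and $[g,[g,g']]$ span the plane everywhere, but $\dot x=(1+u')y^2\ge0$.

In Theorem 3.6(b) it is not enough that $H$ be proper. On $S^1\times\mathbb R$ with $\{\vartheta,h\}=\sin\vartheta$ and $H=h$, the system

$$\dot\vartheta=\sin\vartheta+u_1,\qquad\dot h=u_2,\qquad|u_i|\le\tfrac12,$$

satisfies (3.2) everywhere. Yet no trajectory leaves the band $\pi/2\le\vartheta\le3\pi/2$.

Properness is not enough in Theorem 3.9 either. For $G=\mathbb R$, $M=T^*\mathbb R$ and $H=p^3$, the system $\dot q=3p^2$, $\dot p=u$ satisfies (LARC) and is not controllable.
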